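# Approximating Global Stackelberg and Nash Equilibria in Non-Convex Multi-Level Games With Few Quadratic Forms

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies global Stackelberg equilibria (SE) and Nash equilibria (NE) of games in which $k$ non-convex players interact with a network of linear-quadratic followers. Each non-convex player chooses a point of the unit ball in $\mathbb R^m$. Its cost is a Lipschitz function of $p$ quadratic functions, and all data are normalized. The network followers are either unconstrained, or weakly coupled, of bounded dimension, and restricted to bounded convex sets. For fixed $k$, $p$ and additive accuracy $\epsilon$, we reduce the game to a finite tree of size independent of $m$, using randomization and $O(\log m)$ matrix-vector products. No duality certificate is required. The tree gives the path of an $\epsilon$-subgame-perfect $k$-level SE. It also gives an $\epsilon$-optimal commitment against non-convex followers and an $\epsilon$-NE, or shows that the corresponding exact equilibrium does not exist. The main tool is a dimension-free theorem: histories with nearly equal moments have nearly identical continuation games. For every fixed $k$, the hidden constant is doubly exponential in a power of $p/\epsilon$. Under the randomized exponential time hypothesis, such growth is unavoidable already for the NE of a game with one non-convex leader. For that game, deciding existence is NP-hard with $p=12$.**

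***Index Terms*—Non-convex game, multi-level Stackelberg equilibrium, Nash equilibrium, network aggregative game, quadratic map, approximation scheme.**

## I. Introduction

In many networked systems, a few influential agents act first and a large population reacts. Li, Chen, Gan, Gu, and Lü [1] studied such a game with a non-convex leader, whose cost is a canonical function of a vector of quadratic functions. Using canonical duality [2], they designed projected gradient algorithms for the SE and the NE. The limit is guaranteed to be a global equilibrium if it passes a stationarity test inside a dual region where a Hessian is positive definite. A similar condition appears for multi-player games in [3]. These results leave open what can be done when the test fails, when followers are also non-convex, or when the game has several stages.

Other methods for hierarchical games aim at local or first-order solutions [4], [5], or use a special reduction to one trust-region problem [6]. Some structure is necessary, since polynomial bilevel optimization is $\Sigma_2^p$-hard [7].

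The cost in [1] suggests which structure to use: strategies may be high-dimensional, but they enter through a few quadratic functions. For a single decision maker this is known to help. Systems of $p$ quadratics in $m$ variables are solvable in polynomial time for fixed $p$ [8], [9], [10], with the bound $m^{O(p)}$ in [9]. Trust-region problems and their generalization to two arbitrary quadratics admit nearly linear-time approximation, the latter under regularity conditions [11], [12], [13]. Projections of sets defined by few quadratics are studied in [14].

All these results concern one block of quantifiers. An equilibrium requires that *some* strategy withstand *all* deviations, and each level of a hierarchy adds an alternation. After one player is eliminated, the others no longer face a function of the original quadratics. To our knowledge, no approximation scheme polynomial in $m$ was known for this class of costs with even one alternation.

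Our contributions are the following. The upper bounds assume ball constraints for the non-convex players and the normalizations of Section III.

- We prove that finitely many moments of a history determine its whole continuation game up to $\epsilon$, with bounds independent of $m$ (Theorem 1). The closest earlier result is quantifier elimination for complex Hilbert spaces with operators [15] (see also [16]), where equality of all moments implies equality of logical types. That result gives neither rates nor an algorithm.
- For fixed $k,p,\epsilon$, we approximate multi-level SE paths, strong SE with non-convex followers, and NE with $O(\log m)$ matrix-vector products (Theorems 2–4). In contrast to [1], [3], the outer functions need not be convex, and no certificate or existence assumption is used. Constrained network followers are covered when they are weakly coupled and of bounded dimension (Corollary 1).
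- For every fixed number of levels, the constant is doubly exponential in a power of $p/\epsilon$. Further levels change only this power. Under the randomized exponential time hypothesis, two exponentials are necessary already for the NE in the model of [1]. Moreover, NE existence in that model is NP-hard with twelve quadratics (Theorem 5). Thus the exact algorithms of [8], [9] have no equilibrium analogue unless P = NP.

Section II collects preliminaries and Section III defines the games. Sections IV and V treat the SE and the NE. Section VI proves the lower bounds, and Section VII concludes.

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The closed unit ball of $\mathbb R^m$, $m\ge2$, is $\mathbb B$. The conjugate transpose of $X$ is $X^*$, and $[X,A]=XA-AX$. The orthogonal projection onto a subspace $V$ is $P_V$. Stacking is denoted by $\mathrm{col}\{\cdot\}$, and $(Y,z)$ is the matrix $Y$ with the column $z$ appended. The letter $c$ denotes absolute constants that may change between occurrences. Throughout, $0<\epsilon\le1/2$.

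### B. Computational Tools

Upper bounds count operations in exact real arithmetic with Gaussian sampling. Lower bounds concern Turing machines and rational data. The randomized exponential time hypothesis (rETH, cf. [17]) states that 3-SAT with $s$ variables has no bounded-error algorithm running in time $2^{o(s)}$.

**Lemma 1 ([18]):** Let $C$ be a symmetric $m\times m$ matrix with $\|C\|\le1$, and let $\gamma,\pi_0\in(0,1/2]$. The randomly started power method for $2I+C$ finds, with $O(\gamma^{-1}\log(m/\pi_0))$ multiplications and with probability at least $1-\pi_0$, a unit vector $v$ such that $v^TCv\ge\lambda_{\max}(C)-\gamma$.

## III. Problem Formulation

### A. System Model

There are $k$ *major players* with profile $\boldsymbol y=\mathrm{col}\{y_1,\dots,y_k\}\in\mathbb B^k$, and $N$ *network followers*. As in [1], follower $i$ solves

$$\min_{x_i\in\Omega_i\subset\mathbb R^n}\ \tfrac12x_i^TQ_ix_i+\Big(\sum_{l}a_{il}x_l+P_{0i}\boldsymbol y\Big)^Tx_i .\tag{1}$$

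Here $Q_i\succ0$, and $\mathcal A=[a_{il}]$ is row-stochastic with zero diagonal. The aggregate is $\sigma=\sum_ia_{0i}x_i$ for a probability vector $a_0$. Major player $j$ has the cost

$$J_j(\boldsymbol y,\sigma)=\Phi_j(\Lambda(\boldsymbol y,\sigma)),\qquad \Lambda_i(u)=u^TH_iu+h_i^Tu+\Lambda_i(0),\quad 1\le i\le p,\tag{2}$$

where $u=\mathrm{col}\{\boldsymbol y,\sigma\}$ and $H_i$ is symmetric. The model of [1] has $k=1$ and a smooth convex $\Phi_1$ with one-to-one gradient.

**Assumption 1:** $\|H_i\|\le1$ and $\|h_i\|\le1$. Each $\Phi_j$ is 1-Lipschitz for $\|\cdot\|_\infty$ on $\{\Lambda(\boldsymbol y,\sigma):\boldsymbol y\in\mathbb B^k,\ \|\sigma\|\le\sqrt k\}$.

**Assumption 2:** $\Omega_i=\mathbb R^n$, the matrix $Q=\mathrm{diag}(Q_1,\dots,Q_N)+\mathcal A\otimes I_n$ is invertible, and $K=-(a_0^T\otimes I_n)Q^{-1}\mathrm{col}\{P_{01},\dots,P_{0N}\}$ satisfies $\|K\|\le1$.

Let $\sigma(\boldsymbol y)$ be the aggregate at the unique equilibrium of (1). Under Assumption 2, $\sigma(\boldsymbol y)=K\boldsymbol y$. Put $\bar J_j(\boldsymbol y)=J_j(\boldsymbol y,\sigma(\boldsymbol y))$. In all solution concepts below, the network followers are exactly in equilibrium.

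*Remark 1:* Norm bounds other than 1 only rescale $\epsilon$. A *product* means the multiplication of a vector by some $H_i$, by $K$, or by $K^T$. The last two require one linear solve with $Q$ or $Q^T$, and $N$ enters only through this cost.

*Example 1:* A transmitter, a jammer, and a receiver choose beamformers $y_1,y_2,y_3$ in turn. The ratio $(y_3^TG_1y_1)^2/(1+(y_3^TG_2y_2)^2)$ depends on two quadratics, however many antennas there are.

### B. Stackelberg Equilibrium

**Definition 1:** Let $y_1,\dots,y_k$ be chosen in this order with perfect information, after which the network responds. Moves with the same cost function may belong to one player. Maps $s_j:\mathbb B^{j-1}\to\mathbb B$ form a *multi-level $\epsilon$-SE* if, after every history, no player can lower its cost $\bar J_j$ by more than $\epsilon$ by changing its remaining moves. The profile generated by these maps is the *path*.

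For $k=1$, the path is a globally $\epsilon$-optimal leader strategy. The definition also covers turn-based finite-horizon games with linear dynamics, since the states are affine in the moves.

For simultaneous play, define the regret

$$r_j(\boldsymbol y)=\bar J_j(\boldsymbol y)-\min_{y'_j\in\mathbb B}J_j\big((y'_j,\boldsymbol y_{-j}),\sigma(\boldsymbol y)\big).\tag{3}$$

**Definition 2:** Let player 1 commit, and let all other players then move simultaneously. Put
$$V^\diamond=\min\{\bar J_1(\boldsymbol y): r_j(\boldsymbol y)=0\text{ for all }j\ge2\},$$
with $\min\emptyset=\infty$. A profile is a *strong $\epsilon$-SE* if $r_j(\boldsymbol y)\le\epsilon$ for all $j\ge2$ and $\bar J_1(\boldsymbol y)\le V^\diamond+\epsilon$.

### C. Nash Equilibrium

**Definition 3:** Put $r(\boldsymbol y)=\max_jr_j(\boldsymbol y)$ and $r^\diamond=\min_{\boldsymbol y}r(\boldsymbol y)$. A profile is an *$\epsilon$-NE* if $r(\boldsymbol y)\le\epsilon$.

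An NE exists exactly when $r^\diamond=0$, and this can fail. For scalar $y$, take $\sigma(y)=y$ and $J=(y^2-1/4)^2+(y+\sigma)^2/10$. At $y\ne0$ the leader gains by changing sign, and at $y=0$ it gains by a small move.

## IV. Stackelberg Equilibrium Computation

The method has three steps.

*Step 1.* Show that histories with nearly equal moments have nearly the same future.

*Step 2.* After a given history, list finitely many moves that approximate all attainable moments. These lists form a tree.

*Step 3.* Solve the game on the tree and transfer the solution back.

### A. Moments Determine the Continuation Game

Call $\Gamma:\mathbb B^k\to\mathbb R^p$ *normalized* if

$$\Gamma_i(\boldsymbol y)=\sum_{a,b=1}^ky_a^TB_{iab}y_b+\sum_{a=1}^kb_{ia}^Ty_a+\Gamma_i(0),\qquad\|B_{iab}\|\le1,\quad\|b_{ia}\|\le1.\tag{4}$$

Let $A_1,\dots,A_q$, with $q=2pk^2$, list the matrices $B_{iab}$ and their transposes. For a word $w=w_1\cdots w_t$ over $\{1,\dots,q\}$, put $A_w=A_{w_1}\cdots A_{w_t}$, with $A_\emptyset=I$.

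A *history of length $j$* is the matrix $Y=(b_{11},\dots,b_{pk},y_1,\dots,y_j)$. It has at most $q$ columns, so $\|Y\|_F^2\le q$. For histories of length $k$, let $\rho(Y,Y')=\|\Gamma(\boldsymbol y)-\Gamma(\boldsymbol y')\|_\infty$. For shorter histories of equal length, define recursively

$$\rho(Y,Y')=\max\Big\{\max_{z\in\mathbb B}\min_{z'\in\mathbb B}\rho\big((Y,z),(Y',z')\big),\ \max_{z'\in\mathbb B}\min_{z\in\mathbb B}\rho\big((Y,z),(Y',z')\big)\Big\}.\tag{5}$$

As an iterated Hausdorff distance, $\rho$ is a continuous pseudometric. It is the value of a back-and-forth game in the style of Ehrenfeucht [19]: in each round an adversary extends either history, and we extend the other. Define also the *moment distance* $D$ by

$$D(Y,Y')^2=\sum_w(2q)^{-|w|}\,\|Y^TA_wY-Y'^TA_wY'\|_F^2 .\tag{6}$$

**Theorem 1:** There is an absolute constant $c$ such that, for every normalized $\Gamma$ in any dimension and all histories of equal length,

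$$D(Y,Y')\le\delta:=\exp\big(-p^c(2k/\epsilon)^{ck}\big)\quad\Longrightarrow\quad\rho(Y,Y')\le\epsilon .\tag{7}$$

The proof constructs an approximate symmetry of the data that carries $Y$ to $Y'$. The next two lemmas form a quantitative analogue of Witt's extension theorem. The slowly varying cutoff in the first is modeled on quasicentral approximate units [20].

**Lemma 2:** Let $0<\alpha\le1$, $L=\lceil8/\alpha\rceil$ and $\theta=\alpha^2/(32q)$. If $D(Y,Y')^2\le\theta^{L+1}$, then there is a real matrix $T$ with

$$\|T\|\le1,\quad\max_i\|[T,A_i]\|\le\alpha,\quad\|TY-Y'\|_F\le\alpha,\quad\|T^TY'-Y\|_F\le\alpha.\tag{8}$$

*Proof:* Put $\hat A_i=\mathrm{diag}(A_i,A_i)$ and $Y_\pm=\mathrm{col}\{Y,\pm Y'\}$. Consider the Gramian
$$G=\sum_w(2q)^{-|w|}\hat A_wY_+Y_+^T\hat A_w^T .$$
It satisfies $G=Y_+Y_+^T+(2q)^{-1}\sum_i\hat A_iG\hat A_i^T$. Also $Y_-^T\hat A_wY_+=Y^TA_wY-Y'^TA_wY'$. Hence

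$$Y_+Y_+^T\preceq G,\qquad\hat A_iG\hat A_i^T\preceq2qG,\qquad\mathrm{tr}(Y_-^TGY_-)=D(Y,Y')^2.\tag{9}$$

Let $E_0,\dots,E_L$ be the spectral projections of $G$ for the intervals
$$(\theta,\infty),\ (\theta^2,\theta],\ \dots,\ (\theta^L,\theta^{L-1}],\ [0,\theta^L].$$
For $j<l$ we have $E_j\preceq\theta^{-j-1}G$ and $\|E_lGE_l\|\le\theta^l$. By (9),
$$\|E_l\hat A_iE_j\|^2=\|E_l\hat A_iE_j\hat A_i^TE_l\|\le2q\theta^{l-j-1}.$$
This norm is also at most 1, and $2q\theta\le1/16$. Since the list $(A_i)$ is closed under transposition, we obtain $\|E_j\hat A_iE_l\|\le4^{1-|l-j|}$ whenever $j\ne l$.

Set $E=\sum_j(1-j/L)E_j$. Then $[E,\hat A_i]=\sum_{j,l}\frac{l-j}LE_j\hat A_iE_l$. Terms with the same value of $l-j$ have orthogonal domains and orthogonal ranges, so
$$\|[E,\hat A_i]\|\le\frac2L\sum_{t\ge1}t\,4^{1-t}\le\frac4L .$$
Let $T$ be the lower-left $m\times m$ block of $2E-I$. It has the first two properties in (8).

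By (9), $\|(I-E)Y_+\|_F\le\|(I-E_0)Y_+\|_F\le\sqrt{q\theta}$. Since $E^2\preceq\theta^{-L}G$, also $\|EY_-\|_F\le\sqrt\theta$. Therefore
$$\|E(Y_+\pm Y_-)-Y_+\|_F\le2\sqrt{q\theta}\le\alpha .$$
The lower block for the plus sign is $TY-Y'$, and the upper block for the minus sign is $T^TY'-Y$. □

The contraction $T$ may annihilate future moves. We therefore replace it by a unitary matrix.

**Lemma 3:** Let $0<\beta\le1$. If (8) holds with $\alpha=\beta^5/(1024q^2)$, then there is a complex unitary $U$ with $\max_i\|[U,A_i]\|\le\beta$ and $\|UY-Y'\|_F\le\beta$.

*Proof:* Put $\tau=\beta^2/(16q)$ and $a=1-\tau$. For $|\zeta|=1$, let $R=(I+a\zeta T)^{-1}$, so that $\|R\|\le1/\tau$. By the Neumann series and Parseval's identity, the means of $\|RY'\|_F^2$ and $\|R^*Y\|_F^2$ over $\zeta$ are at most $q/(1-a^2)\le q/\tau$. Fix $\zeta$ such that
$$\tau\big(\|RY'\|_F+\|R^*Y\|_F\big)\le2\sqrt{q\tau}=\beta/2 .$$

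The matrix $X=R^*-R$ is skew-Hermitian. Hence $\|(I-X)^{-1}\|\le1$, and
$$U=\bar\zeta(I-X)^{-1}(I+X)=\bar\zeta\big(2(I-X)^{-1}-I\big)$$
is unitary. The identity $[M^{-1},A]=-M^{-1}[M,A]M^{-1}$, together with $\|[T^T,A_i]\|=\|[T,A_i^T]\|\le\alpha$, gives $\|[X,A_i]\|\le2\alpha/\tau^2$. Applying it again gives $\|[U,A_i]\|\le4\alpha/\tau^2=\beta$.

Write $Z=Y+\zeta Y'$ in two ways:
$$\begin{aligned}Z&=(I+a\zeta T)Y+\tau\zeta Y'+a\zeta(Y'-TY),\\ Z&=(I+a\bar\zeta T^T)\zeta Y'+\tau Y+a(Y-T^TY').\end{aligned}$$
It follows that
$$\|RZ-Y\|_F+\|R^*Z-\zeta Y'\|_F\le\beta/2+2\alpha/\tau\le\beta .$$
Finally, $UY-Y'=\bar\zeta(I-X)^{-1}\big((R^*Z-\zeta Y')-(RZ-Y)\big)$. □

Strategies must be real, so we cannot answer a move $z$ by $Uz$. We pass to real matrices by a classical factorization [21], and choose its branch cut adaptively during the play.

*Proof of Theorem 1:* Put
$$\lambda=\frac{\epsilon}{6k^2},\qquad\nu=\lceil4/\lambda^2\rceil,\qquad\beta=\frac{\lambda}{1+2c_0\nu^{2k}},$$
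where $c_0$ is the absolute constant in (12) below. With the parameters of Lemmas 3 and 2, we have $\delta\le\theta^{(L+1)/2}$ for large enough $c$. So we obtain $U$ as in Lemma 3.

The matrix $W=U^TU$ is unitary and symmetric. Since $Y$ and $Y'$ are real,

$$\|[W,A_i]\|\le2\beta,\qquad\|WY-Y\|_F=\|UY-\bar UY\|_F\le2\beta.\tag{10}$$

The spectral projections of $W$ are Hermitian and, being polynomials in $W$, symmetric. They are therefore real. Thus $W=e^{\mathrm iS}$ with $S$ real symmetric and spectrum in $[0,2\pi)$. The unitary matrix $O=Ue^{-\mathrm iS/2}$ satisfies $O^TO=I$, so it is real orthogonal.

*The answering rule.* Start with the interval $\mathcal I_0=(1,2)$. In round $t$, the adversary appends $z$ to the first history or $z'$ to the second. Let $u=z$ or $u=O^Tz'$, respectively. Split $\mathcal I_{t-1}$ into $\nu$ equal open intervals, and choose one, $\mathcal I_t$, with
$$\|\mathbf 1_{\mathcal I_t}(S)u\|^2\le1/\nu .$$
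Let $\chi_t$ equal $1$ up to and including the left endpoint of $\mathcal I_t$, and $-1$ after it. Answer so that $z'=O\chi_t(S)z$. The answer lies in $\mathbb B$, because $O\chi_t(S)$ is real orthogonal. Moreover, $z$ and $O^Tz'$ have the same spectral mass in $\mathcal I_t$.

*One matrix explains all answers.* The last interval $\mathcal I$ has length at least $\nu^{-k}$. Choose a $C^2$ function $\chi:[0,2\pi]\to[-1,1]$ equal to $1$ to the left of $\mathcal I$ and to $-1$ to its right, with first two derivatives $O(\nu^{2k})$. Put $T_1=O\chi(S)$. Since $\chi=\chi_t$ outside $\mathcal I_t$, the pair played in each round satisfies

$$\|T_1z-z'\|\le2/\sqrt\nu\le\lambda,\qquad\|T_1^Tz'-z\|\le\lambda.\tag{11}$$

The function $g(t)=e^{-\mathrm it/2}\chi(t)$ extends to a $2\pi$-periodic $C^2$ function with $g(0)=1$. By the Cauchy–Schwarz inequality and Parseval's identity, its Fourier coefficients satisfy

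$$\sum_l|l|\,|\hat g_l|\le2\|g''\|_\infty\le c_0\nu^{2k}.\tag{12}$$

Now $T_1=U\sum_l\hat g_lW^l$, $T_1^T=T_1^*$, and $\sum_l\hat g_l=1$. By (10) and telescoping, $\|[W^l,A_i]\|$ and $\|W^lY-Y\|_F$ are at most $2\beta|l|$. Hence each of
$$\|[T_1,A_i]\|,\qquad\|T_1Y-Y'\|_F,\qquad\|T_1^TY'-Y\|_F$$
is at most $\beta+2\beta c_0\nu^{2k}=\lambda$. So the bounds $\lambda$ in (11) hold for all corresponding columns of the completed histories.

For two such pairs $(u,u')$, $(v,v')$ and any $A\in\{I,A_1,\dots,A_q\}$,
$$u'^TAv'-u^TAv=u'^TA(v'-T_1v)+u'^T[A,T_1]v+(T_1^Tu'-u)^TAv .$$
This has absolute value at most $3\lambda$. Each component in (4) has at most $2k^2$ nonconstant terms, so the two final values of $\Gamma$ differ by at most $6k^2\lambda=\epsilon$. □

### B. Algorithm Design

We next list the attainable moments of a single move. The following subroutine combines Blackwell's approachability argument [22] with an energy increment as in [23].

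**Lemma 4:** Let $f_i(z)=z^TC_iz+d_i^Tz$ for $1\le i\le M$, with $C_i$ symmetric, $\|C_i\|\le1$ and $\|d_i\|\le1$. Let $\delta,\pi_0\in(0,1/2]$ and $\mathcal M=\exp((M/\delta)^c)$. One can list at most $\mathcal M$ points of $\mathbb B$ such that, with probability at least $1-\pi_0$, every $z^\diamond\in\mathbb B$ has a listed $z$ with $\|f(z)-f(z^\diamond)\|\le\delta$. This takes at most $\mathcal M\log(m/\pi_0)$ multiplications by the $C_i$, and at most $m\mathcal M\log(m/\pi_0)$ further operations.

*Proof:* Divide $f$ and $\delta$ by $\sqrt M$. Then $\|\sum_i\eta_iC_i\|\le\|\eta\|$ and $\|\sum_i\eta_id_i\|\le\|\eta\|$ for all $\eta\in\mathbb R^M$. On $\mathbb B$, the map $f$ is now 3-Lipschitz. Its quadratic part $f^0$ is 2-Lipschitz and has norm at most 1. Put $\gamma=(\delta/14)^2$ and $n_0=\lceil\gamma^{-2}\rceil$.

A *phase* receives a subspace $V$ containing all $d_i$, a point $u\in V\cap\mathbb B$, and a target $\xi\in\mathbb R^M$ with $\|\xi\|\le1$. It sets $V_1=V+\mathrm{span}\{C_iu\}_i$ and $\eta^1=0$. For $t=1,\dots,n_0$, it finds $v_t$ maximizing $\langle\eta^t,f^0(v)\rangle$, up to $\gamma\|\eta^t\|$, subject to $v\perp V_t$ and $\|v\|^2\le1-\|u\|^2$. Lemma 1, applied to the compression of $\sum_i\eta^t_iC_i$ to $V_t^\perp$, does this; one takes $v_t=0$ if the value found is not positive. The phase then updates
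$$\eta^{t+1}=\eta^t+\xi-f^0(v_t),\qquad V_{t+1}=V_t+\mathrm{span}\{v_t,C_1v_t,\dots,C_Mv_t\}.$$
It lists $z=u+n_0^{-1/2}\sum_tv_t$ and returns $V^+=V_{n_0+1}$. All cross terms vanish, so $z\in\mathbb B$ and

$$f(z)=f(u)+\xi-\eta^{n_0+1}/n_0.\tag{13}$$

Start from $V=\mathrm{span}\{d_i\}_i$. Run a phase for every $u$ and $\xi$ in cubic grids of mesh $\gamma/\sqrt{\dim V}$ and $\gamma/\sqrt M$ in the respective unit balls (only $u=0$ if $V=\{0\}$). Recurse on each $V^+$, to depth $n_0$. All subspaces have dimension at most $M+n_0(n_0+1)(M+1)$. This gives the stated counts. By a union bound, we may assume that all calls to Lemma 1 succeed.

Fix $z^\diamond$. Follow the branch in which $u$ and $\xi$ are the roundings toward zero of $P_Vz^\diamond$ and $f^0(e)$, where $e=z^\diamond-P_Vz^\diamond$. Along this branch, the $n_0$ vectors $P_{V^+}e=(P_{V^+}-P_V)z^\diamond$ are orthogonal components of $z^\diamond$. Hence $\|P_{V^+}e\|\le\gamma$ in some phase.

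In that phase, $e_t=e-P_{V_t}e$ is feasible at step $t$, and $\|f^0(e_t)-\xi\|\le3\gamma$. Therefore
$$\langle\eta^t,\xi-f^0(v_t)\rangle\le4\gamma\|\eta^t\|\le8\gamma n_0 .$$
So $\|\eta^{t+1}\|^2\le\|\eta^t\|^2+16\gamma n_0+4$, which gives $\|\eta^{n_0+1}\|/n_0\le\sqrt{20\gamma}$. Also $u+e_1\in\mathbb B$, $\|u+e_1-z^\diamond\|\le2\gamma$, and $f(u+e_1)=f(u)+f^0(e_1)$. With (13), we get $\|f(z)-f(z^\diamond)\|\le9\gamma+\sqrt{20\gamma}\le\delta$. □

An *$\epsilon$-tree* for $\Gamma$ is a finite tree of histories, rooted at the history of length 0, with the following property. For every node $Y$ of length less than $k$ and every $z\in\mathbb B$, some child $(Y,\hat z)$ satisfies $\rho((Y,z),(Y,\hat z))\le\epsilon$.

> **Algorithm 1**
>
> **Input:** a normalized map $\Gamma$ and an accuracy $\epsilon$.
>
> **Initialize:** $\delta$ as in (7), $\ell=\lceil\log_2(8q^2/\delta^2)\rceil$, and the root.
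>
> **For** each node $Y$ of length less than $k$:
> 1. Let $f(z)$ list the entries involving $z$ in the matrices $(Y,z)^TA_w(Y,z)$, $|w|\le\ell$.
> 2. Apply Lemma 4 to $f$ with accuracy $\delta/2$.
> 3. Attach a child $(Y,\hat z)$ for every listed $\hat z$.
>
> **Output:** the tree.

**Theorem 2:** For every normalized $\Gamma$, Algorithm 1 returns an $\epsilon$-tree with probability at least $0.99$. The tree has at most

$$\mathcal C=\exp\exp\big(p^c(2k/\epsilon)^{ck}\big)\tag{14}$$

nodes. The algorithm uses at most $\mathcal C\log m$ multiplications by the $A_i$ and $\mathcal Cm\log m$ further operations.

*Proof:* After symmetrization, $f$ has the form required by Lemma 4, with $M\le4q^{\ell+1}$. Suppose $\|f(z)-f(\hat z)\|\le\delta/2$. Words of length at most $\ell$ contribute at most $\delta^2/4$ to $D((Y,z),(Y,\hat z))^2$. Longer words contribute at most $4q^22^{-\ell}\le\delta^2/2$. So Theorem 1 applies.

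There are at most $(k+1)\mathcal M^k$ nodes, and $\log(M/\delta)\le p^c(2k/\epsilon)^{ck}$ after enlarging $c$. Taking $\pi_0=0.01/((k+1)\mathcal M^k)$ completes the proof. □

*Remark 2:* Theorem 1 handles all remaining rounds at once, so the same $\delta$ and $\ell$ serve every level. This is why (14) is not a tower whose height grows with $k$.

### C. Equilibrium Analysis

To record deviations, we append $k$ fictitious moves $\boldsymbol y'$ to the profile. Under Assumptions 1 and 2, define

$$\Gamma(\boldsymbol y,\boldsymbol y')=\tfrac12\,\mathrm{col}\Big\{\Lambda(\boldsymbol y,K\boldsymbol y),\ \Lambda\big((y_j',\boldsymbol y_{-j}),K\boldsymbol y\big),\ 1\le j\le k\Big\}.\tag{15}$$

Each argument of $\Lambda$ is a linear function of $(\boldsymbol y,\boldsymbol y')$ of norm at most $\sqrt2$. So $\Gamma$ is normalized, with $2k$ moves and $(k+1)p$ components. With $\epsilon_0=\epsilon/(8k)$, it has the following property.

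**(P)** If the values of $\Gamma$ at two plays differ by at most $k\epsilon_0$ in $\|\cdot\|_\infty$, then each of the numbers $\bar J_j(\boldsymbol y)$ and $J_j((y'_j,\boldsymbol y_{-j}),\sigma(\boldsymbol y))$ differs by at most $\epsilon/4$ between them.

Fix an $\epsilon_0$-tree for $\Gamma$, and identify histories of length $k$ with profiles. For a node $\hat{\boldsymbol y}$ of length $k$, let $\hat r_j(\hat{\boldsymbol y})$ be given by (3), with the minimum restricted to the leaves below $\hat{\boldsymbol y}$.

**Lemma 5:** The following statements hold.

1. Let $Y$ be a history and $\hat Y$ a non-leaf node of the same length, with $\rho(Y,\hat Y)\le\lambda$. Every extension $(Y,z)$ is within $\lambda+\epsilon_0$ of a child of $\hat Y$. Every child of $\hat Y$ is within $\lambda$ of an extension of $Y$.
2. Every profile is within $k\epsilon_0$ of a node. At two profiles within $k\epsilon_0$ of each other, $\bar J_j$ differs by at most $\epsilon/4$ and $r_j$ by at most $\epsilon/2$.
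3. At every node of length $k$, $r_j-\epsilon/2\le\hat r_j\le r_j$.

*Proof:* Part 1 follows from (5), the definition of the tree, and the triangle inequality. Applying it $k$ times from the root gives the first claim of part 2.

If two profiles are within $k\epsilon_0$, then by (5) every completion of either is matched, within $k\epsilon_0$, by a completion of the other. The regret $r_j$ is the maximum over completions of the difference of the two numbers in (P). This proves part 2.

Applying part 1 $k$ times from a node of length $k$ matches each of its completions, within $k\epsilon_0$, to a leaf below it. This proves part 3. □

**Theorem 3:** Suppose that Assumptions 1 and 2 hold. With probability at least $0.99$, one can

1. compute the path of a multi-level $\epsilon$-SE;
2. compute a strong $\epsilon$-SE, or correctly report that $V^\diamond=\infty$.

This takes at most $\mathcal C\log m$ products, $\mathcal C(m+n)\log m$ further operations, and $\mathcal C$ evaluations of the $\Phi_j$, with $\mathcal C$ of the form (14).

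*Proof:* Build the $\epsilon_0$-tree for (15) by Theorem 2, and evaluate the costs at its leaves. This has the stated complexity after enlarging $c$.

(1) Cut the tree at length $k$. Backward induction with the costs $\bar J_j$ selects a child $\hat s(\hat Y)$ of each inner node and gives a subgame-perfect equilibrium of this finite game.

We assign to every history $Y$ of length $j\le k$ a node $\psi(Y)$ with $\rho(Y,\psi(Y))\le j\epsilon_0$, and define the strategies at the same time. The root is assigned to itself. Suppose $\psi(Y)$ is defined and $Y$ has length $j-1$. By Lemma 5, choose $s_j(Y)$ so that $(Y,s_j(Y))$ is within $(j-1)\epsilon_0$ of $\hat s(\psi(Y))$, and assign this child to it. If $Y=\psi(Y)$, take the move of the tree itself. To every other extension of $Y$, assign a child of $\psi(Y)$ within $j\epsilon_0$.

The path of $s$ is the path of $\hat s$. After any history $Y$, play according to $s$ is mapped by $\psi$ to play according to $\hat s$ from $\psi(Y)$. If one player deviates, the image is a play from $\psi(Y)$ in which all other players still follow $\hat s$. That image is no better for the deviator in the tree. Each of the two plays differs in cost from its image by at most $\epsilon/4$, so the deviator gains at most $\epsilon/2$.

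(2) Among nodes of length $k$ with $\hat r_j\le\epsilon/2$ for all $j\ge2$, return one minimizing $\bar J_1$. By Lemma 5, it satisfies $r_j\le\epsilon$ for $j\ge2$. If $V^\diamond<\infty$, take a profile attaining it and a node within $k\epsilon_0$ of that profile. This node is eligible and costs at most $V^\diamond+\epsilon/4$. In particular, if no node is eligible, then $V^\diamond=\infty$. □

*Remark 3:* The factor $\log m$ cannot be removed. The case $k=p=1$ contains leading-eigenvector approximation, which needs $\Omega(\log m)$ products at a small constant accuracy [24].

## V. Nash Equilibrium Computation

### A. Algorithm Design

The same tree approximately settles the existence of an NE.

> **Algorithm 2**
>
> **Input:** the game (1)–(2) and an accuracy $\epsilon$.
> 1. Build an $\epsilon_0$-tree for (15) by Algorithm 1.
> 2. Compute $\hat r=\max_j\hat r_j$ at every node of length $k$.
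>
> **Output:** a node $\hat{\boldsymbol y}$ minimizing $\hat r$, and the value $\hat r(\hat{\boldsymbol y})$.

**Theorem 4:** Suppose that Assumptions 1 and 2 hold. With the probability and complexity of Theorem 3, the output satisfies
$$r(\hat{\boldsymbol y})\le r^\diamond+\epsilon,\qquad|\hat r(\hat{\boldsymbol y})-r^\diamond|\le\epsilon/2 .$$
If $\hat r(\hat{\boldsymbol y})\le\epsilon/2$, then $\hat{\boldsymbol y}$ is an $\epsilon$-NE. Otherwise the game has no NE.

*Proof:* By Lemma 5, a node within $k\epsilon_0$ of a minimizer of $r$ has $\hat r\le r\le r^\diamond+\epsilon/2$. Hence
$$r^\diamond-\epsilon/2\le r(\hat{\boldsymbol y})-\epsilon/2\le\hat r(\hat{\boldsymbol y})\le r^\diamond+\epsilon/2 .$$
All claims follow. □

### B. Constrained Followers

With constraints, $\sigma(\boldsymbol y)$ is nonlinear and generally has no closed form. However, when $n$ is bounded and the coupling is weak, it depends essentially on only a few directions.

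**Assumption 3:** Each $\Omega_i$ is a nonempty closed convex subset of the unit ball of $\mathbb R^n$. For some $\mu>1$, all followers satisfy $Q_i\succeq\mu I$ and $\|P_{0i}\|\le\mu-1$.

Define
$$\kappa^T=(\mu-1)a_0^T(\mu I-\mathcal A)^{-1},\qquad\Sigma=(\mu-1)^{-2}\sum_i\kappa_iP_{0i}^TP_{0i}.$$
By the Neumann series, $\kappa$ is a probability vector. Hence $0\preceq\Sigma\preceq I$ and $\mathrm{tr}\,\Sigma\le n$.

**Corollary 1:** Under Assumptions 1 and 3, the conclusions of Theorems 3 and 4 hold with $\epsilon/n$ in place of $\epsilon$ in (14). Products with $K$ and $K^T$ are replaced by products with $\Sigma$ and evaluations of $\sigma(\cdot)$.

*Proof:* The minimizer in (1) is $(1/\mu)$-Lipschitz in the linear coefficient. So the followers' equilibrium exists and is unique, by contraction.

If $\boldsymbol y$ changes by $\Delta$, then
$$\mu\|\Delta x_i\|\le\sum_la_{il}\|\Delta x_l\|+\|P_{0i}\Delta\| .$$
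Since $(\mu I-\mathcal A)^{-1}$ is entrywise nonnegative,
$$\|\Delta\sigma\|\le(\mu-1)^{-1}\sum_i\kappa_i\|P_{0i}\Delta\|\le(\Delta^T\Sigma\Delta)^{1/2}.$$

Put $\gamma=\epsilon/(80k)$. Apply Lemma 1 repeatedly with accuracy $\gamma^2/2$, each time on the orthogonal complement of the vectors already found. Stop when the value found is below $\gamma^2/2$. This yields orthonormal vectors $e_1,\dots,e_d$ with $d\le2n/\gamma^2$, and the compression of $\Sigma$ to their complement has norm at most $\gamma^2$. Therefore
$$\|\Delta\sigma\|\le\sqrt d\,\max_t|e_t^T\Delta|+2\sqrt k\,\gamma .$$

Replace (15) by the normalized map that lists the following quantities:

- the linear forms $e_t^T\boldsymbol y$;
- for each of the $k+1$ profiles $\boldsymbol u\in\{\boldsymbol y,(y'_j,\boldsymbol y_{-j})\}$ and each $i$, the value $\Lambda_i(\boldsymbol u,0)$ and the last $n$ entries of $H_i\,\mathrm{col}\{\boldsymbol u,0\}$.

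If these change by at most $\lambda$, then by (2) each $\Lambda_i(\boldsymbol u,\sigma(\boldsymbol y))$ changes by at most
$$3\sqrt n\,\lambda+5\sqrt k\,\|\Delta\sigma\|\le(3\sqrt n+5\sqrt{kd})\lambda+\epsilon/8 .$$
So (P) holds for some $\epsilon_0\ge(\epsilon/(2kn))^c$. Lemma 5 and the arguments for Theorems 3 and 4 use the map only through (P). The failure probability of the extra calls to Lemma 1 is absorbed by decreasing $\pi_0$. □

## VI. Lower Bounds

We now return to the one-leader model of [1].

**Theorem 5:** Consider games satisfying Assumptions 1 and 2 with $k=1$ and $N=2$, in which $\Phi_1$ is a quartic polynomial that is strictly convex on a half-space containing the range of $\Lambda$. The problem is to distinguish $r^\diamond=0$ from $r^\diamond>\epsilon$.

1. It is NP-hard for $p=12$ and $1/\epsilon\le m^{O(1)}$.
2. Under rETH, there is $c'>0$ such that it cannot be solved in time $\exp\exp((p/\epsilon)^{c'})\,m^{O(1)}$.

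*Proof:* The followers will store an assignment for a 3-CNF formula, and a deviation of the leader will point to a violated clause.

*Step 1: Assignments.* Take a formula with $s$ variables, and integers $g\le s$, $b\ge2$ and $\ell\ge1$. Split the variables into $g$ nonempty groups of size at most $\lceil s/g\rceil$. For each group, add a clause $u\vee\neg u$ on one of its variables. Assume that there are at most $b^\ell$ clauses, and index them, with repetitions, by the words $w\in\{1,\dots,b\}^\ell$.

Let $\mathcal X$ be the set of pairs consisting of a group and an assignment to that group. A vector $v\in\mathbb R^{\mathcal X}$ has one block per group. Let $\Pi_{w,i}$ be the coordinate projection onto the pairs that make the $i$th literal of clause $w$ true; it is zero if there is no such literal. Put $\gamma=1/(100g)$ and $\theta=1-\gamma$.

If the formula is satisfiable, let $v^\diamond$ be the indicator vector of a satisfying assignment. Then $\|v^\diamond\|^2=g$, and every $w$ has an $i$ with $\|\Pi_{w,i}v^\diamond\|=1$.

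If it is unsatisfiable and $\|v\|^2\le g+\gamma$, then

$$\sum_{i=1}^3\|\Pi_{w,i}v\|^4\le1-3\gamma\quad\text{for some }w.\tag{16}$$

Suppose not. The added clauses then force every block to have squared norm above $1-3\gamma$, and hence at most $1+3g\gamma=1.03$. Give each variable the value carrying at least half the squared norm of its block. For a clause violated by this assignment, the sum in (16) is at most $3(0.515)^2<0.8$, a contradiction.

*Step 2: Testing $b^\ell$ clauses with $O(\ell)$ quadratics.* We copy $v$ along a path in the tree of words, in the spirit of the history states in [25]. Let $z$ consist of vectors $z_w\in\mathbb R^{\mathcal X}$ for $|w|\le\ell$, and scalars $\mu_{t,e}$ for $1\le t\le\ell$ and $e\in\{0,1,2\}$. Put $\nu_{t,a}=\sum_{|w|=t-1}\|z_{wa}\|^2$. Consider the $4\ell+1$ quadratic *residuals*
$$\|z_\emptyset-v\|^2+\sum_{|w|<\ell}\Big\|z_w-\sum_{a=1}^bz_{wa}\Big\|^2,\qquad\sum_{a=1}^ba^e\nu_{t,a}-\mu_{t,e},\qquad\mu_{t,0}\mu_{t,2}-\mu_{t,1}^2 .$$
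With $R_0=4\ell b^2g$ and a weight $B\ge1$, define
$$F(v,z)=\sum_{i=1}^3\Big(\sum_{|w|=\ell}\|\Pi_{w,i}z_w\|^2\Big)^2+\gamma\frac{\|z\|^4}{R_0^4}+B\sum(\text{residual})^2,$$
and let $F_*(v)=\min_zF(v,z)$. Note that $F\le4$ implies $\|z\|\le R_1:=5gR_0$.

Given a clause $w$, put a copy of $v$ at every prefix of $w$, put zero elsewhere, and set $\mu_{t,e}=w_t^e\|v\|^2$. All residuals vanish, and $\|z\|\le R_0$ if $\|v\|^2\le g+\gamma$. By (16),

$$\text{unsatisfiable and }\|v\|^2\le g+\gamma\quad\Longrightarrow\quad F_*(v)\le\theta-\gamma.\tag{17}$$

We claim that, for a suitable $B=(gb\ell)^{O(1)}$,

$$\text{satisfiable}\quad\Longrightarrow\quad\theta\le F_*(v^\diamond)\le4.\tag{18}$$

The same choice of $z$ gives the upper bound. For the lower bound, suppose $F(v^\diamond,z)<1$. Then $\|z\|\le R_1$, and all residuals are at most $B^{-1/2}$ in absolute value. Hence
$$\sum_{a<a'}(a-a')^2\nu_{t,a}\nu_{t,a'}=\Big(\sum_a\nu_{t,a}\Big)\Big(\sum_aa^2\nu_{t,a}\Big)-\Big(\sum_aa\nu_{t,a}\Big)^2\le6R_1B^{-1/2}.$$
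Let the letter $w_t$ maximize $\nu_{t,a}$. Every other letter has $\sqrt{\nu_{t,a}}\le\chi:=(6R_1)^{1/4}B^{-1/8}$. Following $w=w_1\cdots w_\ell$ from the root, the first residual gives $\|z_w-v^\diamond\|\le(1+\ell b)\chi$. Choose $B$ so that this is at most $\gamma/4$. Then $F\ge(1-\gamma/4)^4\ge\theta$, which proves (18).

*Step 3: The game.* The leader chooses $y=(v,\omega,z)$, with $\omega$ scalar, in the ball of radius $2R_1$. The followers have $a_{12}=a_{21}=1$, $a_{01}=a_{02}=1/2$, $Q_i=2I$ and $P_{0i}y=-3(v,\omega)$. Thus $\sigma(y)=(v,\omega)$. For an aggregate $\sigma=(v',\omega')$, let
$$J(y,\sigma)=(\|v\|^2-g)^2+\big(F(v',z)+\omega^2\big)^2-2\theta\omega^2+\tfrac14\gamma^2(\omega+\omega')^2 .$$

The function $F$ is a positive definite quadratic form in $4\ell+5$ quadratics. Adding $\|v\|^2$, $\omega^2$ and $\omega+\omega'$ gives $p=4\ell+8$. The outer function is a quartic, strictly convex on the half-space where the entry representing $\omega^2$ is nonnegative.

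Suppose the formula is satisfiable, and let $z^\diamond$ minimize $F(v^\diamond,\cdot)$. Then $\|z^\diamond\|\le R_1$. Against $\sigma=(v^\diamond,0)$, (18) gives
$$J\ge F^2+2(F-\theta)\omega^2\ge F_*(v^\diamond)^2,$$
with equality at $y=(v^\diamond,0,z^\diamond)$. So an exact NE exists.

Suppose the formula is unsatisfiable and $y=(v,\omega,z)$ has regret at most $\gamma^4/8$. Shrinking $v$ is a feasible deviation, so $\|v\|^2\le g+\gamma$. Reversing the sign of $\omega$ gains $\gamma^2\omega^2$, so $\omega^2\le\gamma^2/8$. Apart from its first term, the current cost is therefore at least $F_*(v)^2-\gamma^2/4$.

Now keep $v$, replace $z$ by a minimizer of $F(v,\cdot)$, and replace $\omega$ by $\omega_1$ with $\omega_1^2=\theta-F_*(v)$ and $\omega_1\omega\le0$. By (17), this deviation is feasible. Apart from the first term, it costs at most
$$F_*(v)^2-(\theta-F_*(v))^2+\gamma^2/4\le F_*(v)^2-3\gamma^2/4 .$$
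The gain is at least $\gamma^2/2$, a contradiction. Hence $r^\diamond>\gamma^4/8$.

*Step 4: Parameters.* The map $z\mapsto(z_w-\sum_az_{wa})_w$ has norm at most $1+\sqrt b$. Consequently, the radius, the coefficient norms of all quadratics, and the Lipschitz constant of the outer function on the relevant range are $(gb\ell)^{O(1)}$. After rescaling, Assumptions 1 and 2 hold, with
$$p=4\ell+8,\qquad1/\epsilon=(gb\ell)^{O(1)},\qquad gb^\ell\le m=O\big(gb^\ell2^{s/g}\big).$$

For part 1, take $\ell=1$, $g=s$, and $b$ equal to the number of clauses.

For part 2, remove repeated clauses, and take $b=2$ and $g=\ell=\lceil4\log_2s\rceil$. For large $s$, we have $m=2^{O(s/\log s)}$ and $p/\epsilon\le(\log s)^{c_1}$ for a constant $c_1$. With $c'=1/(2c_1)$, the excluded running time would decide 3-SAT in time $2^{o(s)}$. □

*Remark 4:* In [1], the NE is the alternative when the leader cannot use the followers' response. Computationally, it is the harder problem. Under Assumptions 1 and 2 with $k=1$, Lemma 4 alone approximates the SE with a singly exponential constant. For fixed $p$ and polynomial $\Phi_1$, the optimal Stackelberg cost can even be compared exactly with a rational threshold in polynomial time, by adding two slack variables and applying [9, Theorem 1.2]. Theorem 5 excludes both statements for the NE, under rETH and P ≠ NP respectively.

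## VII. Concluding Remarks

For normalized games with ball constraints, a fixed number of non-convex moves, and a fixed number of quadratics, global equilibria can be approximated to any fixed accuracy with logarithmically many matrix-vector products. Neither a duality gap nor additional levels change this dependence on the dimension.

The result establishes complexity rather than a practical method. The constant (14) is very large, and Theorem 5 shows that, under rETH, its doubly exponential form cannot be avoided. The best dependence on $k$ remains open, as do extensions to chance moves and to a growing number of non-convex followers.

## References

[1] R. Li, G. Chen, D. Gan, H. Gu, and J. Lü, "Stackelberg and Nash equilibrium computation in non-convex leader-follower network aggregative games," *IEEE Trans. Circuits Syst. I*, 2024, doi: 10.1109/TCSI.2023.3339753.

[2] D. Y. Gao, V. Latorre, and N. Ruan, *Canonical Duality Theory*. Springer, 2017.

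[3] G. Chen, G. Xu, F. He, Y. Hong, L. Rutkowski, and D. Tao, "Global Nash equilibrium in non-convex multi-player game: Theory and algorithms," arXiv:2301.08015.

[4] F. Fabiani, M. A. Tajeddini, H. Kebriaei, and S. Grammatico, "Local Stackelberg equilibrium seeking in generalized aggregative games," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[5] H. Khan *et al.*, "Efficiently solving mixed-hierarchy games with quasi-policy approximations," arXiv:2602.01568.

[6] T. Wei *et al.*, "Low-complexity algorithm for Stackelberg prediction games with global optimality," arXiv:2604.02676.

[7] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter, "Geometric and computational hardness of bilevel programming," arXiv:2407.12372.

[8] A. I. Barvinok, "Feasibility testing for systems of real quadratic equations," *Discrete Comput. Geom.*, vol. 10, 1993.

[9] D. Grigoriev and D. V. Pasechnik, "Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets," *Comput. Complexity*, vol. 14, 2005.

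[10] D. Bienstock, "A note on polynomial solvability of the CDT problem," arXiv:1406.6429.

[11] E. Hazan and T. Koren, "A linear-time algorithm for trust region problems," *Math. Program.*, vol. 158, 2016.

[12] R. Jiang and D. Li, "A linear-time algorithm for generalized trust region subproblems," arXiv:1807.07563.

[13] A. L. Wang and F. Kılınç-Karzan, "The generalized trust region subproblem: Solution complexity and convex hull results," arXiv:1907.08843.

[14] S. Basu and T. Zell, "On projections of semi-algebraic sets defined by few quadratic inequalities," arXiv:math/0602398.

[15] C. Argoty, "The model theory of modules of a C*-algebra," arXiv:1010.6188.

[16] A. Berenstein, N. Cuervo Ovalle, and I. Goldbring, "Model theory of Hilbert spaces expanded by normal operators," arXiv:2507.21894.

[17] R. Impagliazzo and R. Paturi, "On the complexity of k-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

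[18] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, 1992.

[19] A. Ehrenfeucht, "An application of games to the completeness problem for formalized theories," *Fund. Math.*, vol. 49, 1961.

[20] W. Arveson, "Notes on extensions of C*-algebras," *Duke Math. J.*, vol. 44, 1977.

[21] R. A. Horn and C. R. Johnson, *Matrix Analysis*, 2nd ed. Cambridge Univ. Press, 2013.

[22] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, vol. 6, 1956.

[23] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, vol. 19, 1999.

[24] M. Simchowitz, A. El Alaoui, and B. Recht, "On the gap between strict-saddles and true convexity: An Ω(log d) lower bound for eigenvector approximation," arXiv:1704.04548.

[25] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation*. Amer. Math. Soc., 2002.
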